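# ThriftLLM Revisited: On an Elementary Proof of the Surrogate Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

ThriftLLM (Huang et al., 2025) chooses an ensemble of large language models (LLMs) for a classification query under a cost budget. Its main theorem is an instance-dependent approximation guarantee, with constant $1-1/\sqrt e$, that holds with probability at least $1-\delta$. The published proof imports two results: the analysis of the modified greedy algorithm for budgeted submodular maximization, and a sampling lemma from influence maximization.

We give a self-contained proof of about one page that uses neither. On the surrogate objective, the greedy algorithm simply sorts the models by success probability per unit cost. The elementary knapsack bound and one Riemann sum then bound the optimum, and one application of Markov's inequality handles the sampling. For the same algorithm and sample size, this proof raises the constant to $1/2$ and lowers the failure probability to $\delta/L^2$, where $L$ is the number of models.

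## 1 Introduction

LLMs differ widely in price and accuracy, and several cheap models voting together may outperform an expensive one. Huang et al. [1] model this trade-off as the Optimal Ensemble Selection problem: find the affordable set of models whose aggregated answer is most likely to be correct. The objective $\xi$ is not submodular. Their algorithm, ThriftLLM, therefore runs a greedy procedure both on $\xi$ and on a submodular upper bound $\gamma$, and compares the outcomes by simulation. Their main theorem [1, Section 4.3.2] bounds the quality of the selected set.

Most of the work behind that theorem lies in its first citation, which says that the better of the greedy set and the best singleton is a $(1-1/\sqrt e)$-approximation for budgeted submodular maximization. The original argument of Khuller et al. [2] has a gap. Tang et al. [3] closed it by relating partial greedy solutions to the optimum and solving an auxiliary optimization problem. The short general arguments that we know of give smaller constants (Section 5). The proof in [1] also calls on a concentration lemma for each of up to $L^2$ sets that the algorithm inspects.

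This suggests a question: *does the guarantee need submodular maximization at all?* We show that it does not. Let $\mathcal S_2$ be the greedy set for $\gamma$, and let $p^*$ be the largest success probability of an affordable model. We prove directly that every affordable set $\mathcal O$ satisfies
$$\gamma(\mathcal O)\le \gamma(\mathcal S_2)+p^*.$$
This inequality gives the approximation factor. It also bounds the means of the simulated quantities, which is all that the sampling analysis needs.

Our contributions are the following.

- We derive the inequality above from the knapsack greedy order and $1-x\le e^{-x}$. This proves the guarantee for exact evaluation of $\xi$, with $1/2$ in place of $1-1/\sqrt e\approx0.393$ (Section 4.1).
- We prove the main theorem by examining just two comparisons in the last step of the algorithm. No estimate made during the greedy phase has to be accurate (Section 4.2).

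The two lemmas on the surrogate are proved where they are stated, and Appendix A holds the remaining proofs. No proof relies on a cited result. Appendix B discusses the scope of the theorem.

**Table 1: Notation used throughout**

| Notation | Description |
|---|---|
| $p_i,\ b_i,\ B$ | success probability and cost of model $l_i$; the budget |
| $p(\mathcal S),\ c(\mathcal S)$ | the sums of $p_i$ and of $b_i$ over $\mathcal S$ |
| $\xi,\ \gamma$ | correctness probability and its surrogate |
| $\mathcal S_1,\ \mathcal S_2$ | the greedy sets for $\xi$ and for $\gamma$ |
| $l^*,\ p^*$ | the best affordable model and its success probability |
| $\mathcal S^*,\ \mathcal S^\circ$ | the selected set and an optimal set |

## 2 Preliminaries

We use the model of [1]. A query has a true class among $K\ge2$ classes. There are $L$ models $\mathcal L=\{l_1,\dots,l_L\}$, which respond independently. Model $l_i$ costs $b_i>0$. It returns the true class with probability $p_i$, and otherwise returns a uniformly random wrong class.

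For $\mathcal S\subseteq\mathcal L$, write $c(\mathcal S)=\sum_{l_i\in\mathcal S}b_i$ and $p(\mathcal S)=\sum_{l_i\in\mathcal S}p_i$. Given a budget $B$, the set $\mathcal S$ is *feasible* if $c(\mathcal S)\le B$. Let $l^*$ have the largest success probability $p^*$ among the models of cost at most $B$. As in [1], such a model exists and $p^*>0$.

**Definition 1 (Correctness Probability).** For a nonempty set $\mathcal S$, let $\xi(\mathcal S)$ be the probability that the prediction aggregated from the responses of $\mathcal S$ is the true class. Put $\xi(\emptyset)=0$.

**Definition 2 (Optimal Ensemble Selection).** Find a feasible set $\mathcal S^\circ$ that maximizes $\xi$.

## 3 Response Aggregation and Ensemble Selection

This section recalls the parts of ThriftLLM that the theorem concerns.

### 3.1 Response Aggregation

We use only one property of the aggregation rule, and assume it throughout:

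> **(R)** The aggregated prediction is one of the responses.

The proof in [1] also uses (R), when it counts every outcome in which all models err as an error of the ensemble. Without (R) the theorem of [1] is false (Appendix B).

The rule of [1] satisfies (R) whenever no model is worse than random guessing, that is, whenever $p_{\min}=\min_i p_i\ge1/K$. That rule predicts a class of largest belief. A class that receives votes has belief $\prod p_i(K-1)/(1-p_i)$, the product running over its voters. A class without votes has belief $p_{\min}/(2(1-p_{\min}))$. Each factor in the product is at least $1$ and exceeds this default value, so a class without votes cannot win.

The *surrogate function* is the probability that at least one model is right:
$$\gamma(\mathcal S)=1-\prod_{l_i\in\mathcal S}(1-p_i).$$
By (R), an ensemble can be right only if one of its members is, and a single model determines its own prediction. This gives the following fact.

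**Fact 1.** *For every set $\mathcal S$ we have $\xi(\mathcal S)\le\gamma(\mathcal S)$, and for every $i$ we have $\xi(\{l_i\})=p_i$.*

### 3.2 Ensemble Selection

**Algorithm 1: GreedyLLM$(f)$ [1]**

1. Start with $\mathcal S=\emptyset$.
2. Among the models not yet examined, take one that maximizes $\big(f(\mathcal S\cup\{l_i\})-f(\mathcal S)\big)/b_i$. Break ties in favor of larger $p_i/b_i$.
3. Add it to $\mathcal S$ if the result is feasible, and reject it otherwise.
4. Repeat from step 2 until all models are examined, and return $\mathcal S$.

**Algorithm 2: SurGreedyLLM [1]**

1. Compute $\mathcal S_1=\text{GreedyLLM}(\xi)$ and $\mathcal S_2=\text{GreedyLLM}(\gamma)$.
2. Give the three *candidates* $\{l^*\},\mathcal S_1,\mathcal S_2$ the scores $p^*,\xi(\mathcal S_1),\xi(\mathcal S_2)$. Return a candidate $\mathcal S^*$ of highest score.

Given $\epsilon,\delta\in(0,1)$, ThriftLLM selects $\mathcal S^*$ by running Algorithm 2 with each evaluation of $\xi$ replaced by the success frequency in
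$$\theta=\left\lceil\frac{8+2\epsilon}{\epsilon^2p^*}\ln\frac{2L^2}{\delta}\right\rceil \tag{1}$$
fresh independent simulations. As in [1], the guarantee is a statement about this set $\mathcal S^*$. The early stopping that ThriftLLM applies afterwards, while querying the members of $\mathcal S^*$, does not enter into it.

The guarantee is expressed through the two quantities
$$V=\max\{\xi(\mathcal S_1),\,\xi(\mathcal S_2),\,p^*\},\qquad M=\max\{\gamma(\mathcal S_2),\,p^*\}.$$

## 4 Analysis of LLM Selection

We first bound the optimum in terms of $\mathcal S_2$ and $p^*$, and then account for sampling.

### 4.1 Surrogate Greedy as Knapsack Greedy

The marginal gain of a model $l_i\notin\mathcal S$ is
$$\gamma(\mathcal S\cup\{l_i\})-\gamma(\mathcal S)=(1-\gamma(\mathcal S))\,p_i .$$
The first factor does not depend on $i$. Hence *GreedyLLM$(\gamma)$ examines the models in non-increasing order of $p_i/b_i$.* (If that factor is zero, the tie-breaking rule gives the same order.) This is the greedy algorithm for a knapsack with profits $p_i$, so Dantzig's classical argument [4] applies. We include it for completeness.

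**Lemma 1.** *Every nonempty feasible set $\mathcal O$ satisfies $p(\mathcal O)\le p(\mathcal S_2)+\max_{l_i\in\mathcal O}p_i$.*

*Proof of Lemma 1.* This is clear if $\mathcal O\subseteq\mathcal S_2$. Otherwise, let $l_j$ be the first member of $\mathcal O$ to be rejected, let $\mathcal G\subseteq\mathcal S_2$ be the set accepted before it, and put $r=p_j/b_j$. Members of $\mathcal G$ precede $l_j$, so they have $p_i\ge rb_i$. Members of $\mathcal O\setminus\mathcal G$ do not precede $l_j$, so they have $p_i\le rb_i$. Since $c(\mathcal O)\le B<c(\mathcal G)+b_j$,
$$p(\mathcal O)-p(\mathcal G)=p(\mathcal O\setminus\mathcal G)-p(\mathcal G\setminus\mathcal O)\le r\big(c(\mathcal O)-c(\mathcal G)\big)\le rb_j=p_j.\qquad\square$$

The key step is that the same additive bound carries over from $p$ to $\gamma$.

**Lemma 2.** *Every feasible set $\mathcal O$ satisfies $\gamma(\mathcal O)\le p^*+\gamma(\mathcal S_2)$. In particular, $\xi(\mathcal O)\le 2M$.*

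*Proof of Lemma 2.* We may assume that $\mathcal O$ is nonempty. List its success probabilities as $a_1\ge\dots\ge a_m$. Each member is affordable, so $a_1\le p^*$. Put $t_1=0$ and $t_k=a_2+\dots+a_k$. Lemma 1 says that $t_m\le p(\mathcal S_2)$.

For $k\ge2$, the inequalities $1-x\le e^{-x}$ and $a_1\ge a_k$ give
$$\prod_{j<k}(1-a_j)\le e^{-(a_1+\dots+a_{k-1})}\le e^{-t_k}.$$
Split the event that some member of $\mathcal O$ is right according to the first such member. As $e^{-t}$ is decreasing,
$$\gamma(\mathcal O)=a_1+\sum_{k=2}^m a_k\prod_{j<k}(1-a_j)\le p^*+\sum_{k=2}^m(t_k-t_{k-1})\,e^{-t_k}\le p^*+\int_0^{p(\mathcal S_2)}e^{-t}\,dt .$$
The integral equals $1-e^{-p(\mathcal S_2)}$, which is at most $\gamma(\mathcal S_2)$, again by $1-x\le e^{-x}$. The second claim follows from Fact 1. $\square$

The guarantee for exact evaluation is an immediate consequence.

**Theorem 1.** *If $\xi$ is evaluated exactly, then for every $\kappa\in(0,\tfrac12]$ the output of SurGreedyLLM satisfies*
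$$\xi(\mathcal S^*)\ge\frac{\max\{\xi(\mathcal S_1),\xi(\mathcal S_2),p^*\}}{\max\{\gamma(\mathcal S_2),p^*\}}\cdot\kappa\cdot\xi(\mathcal S^\circ).$$

The case $\kappa=1-1/\sqrt e$ is the theorem of [1, Section 4.2].

### 4.2 Approximation Guarantee under Sampling

Lemma 2 does not involve $\mathcal S_1$, and $\mathcal S_2$ is computed without sampling. So we need only show that the final comparison is unlikely to prefer a much worse candidate to the best one.

**Lemma 3.** *The set $\mathcal S^*$ selected by ThriftLLM satisfies $\Pr[\xi(\mathcal S^*)\ge V-\epsilon M]\ge1-\delta/L^2$.*

Lemmas 2 and 3 together give the main theorem.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and $\kappa\in(0,\tfrac12]$. The set $\mathcal S^*$ selected by ThriftLLM satisfies*
$$\Pr\left[\xi(\mathcal S^*)\ge\left(\frac{\max\{\xi(\mathcal S_1),\xi(\mathcal S_2),p^*\}}{\max\{\gamma(\mathcal S_2),p^*\}}-\epsilon\right)\kappa\cdot\xi(\mathcal S^\circ)\right]\ge1-\frac{\delta}{L^2}\ge 1-\delta .$$

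Taking $\kappa=1-1/\sqrt e$ yields the main theorem of [1, Section 4.3.2].

## 5 Related Work

**Ensemble Selection.** The problem, the surrogate, the algorithms and the form of the guarantee are due to Huang et al. [1]. Optimizing a submodular bound alongside a non-submodular objective is the sandwich strategy of Lu et al. [5]. Cao et al. [6] studied budgeted selection of independent voters under the name of jury selection. We know of no earlier proof of the guarantee of [1] that avoids the general theory below.

**Budgeted Submodular Maximization.** For the better of the greedy set and the best singleton, Wolsey [7] obtained the factor $0.357$, and Cohen and Katzir [8] obtained $(e-1)/(2e-1)\approx0.387$. Neither is enough for the theorem of [1]. Khuller et al. [2] stated the factor $1-1/\sqrt e$. Tang et al. [3, Section 6.2] explain the gap in that argument and give a correct proof, and their main result is the factor $0.405$. Both of their proofs pass through auxiliary optimization problems.

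Feldman et al. [9] improved the factor to $0.427$, and Kulik et al. [10] showed that it is at most $0.42945$. A recent computer-assisted proof of Baliga et al. [11] identifies it as approximately $0.42944$. Thus the factor $1/2$ in Lemma 2 cannot be obtained by treating $\gamma$ as an arbitrary monotone submodular function. Yaroslavtsev et al. [12] reach $1/2$ in general, but with a different algorithm.

**Knapsack.** Lemma 1 is the usual argument behind the greedy $1/2$-approximation for knapsack [4]. Taking logarithms turns the maximization of $\gamma$ into a knapsack problem with profits $-\ln(1-p_i)$, a device used for example by Wang et al. [13]. Those profits give a different greedy order from the one that ThriftLLM follows. Lemma 2 handles the order $p_i/b_i$ directly.

**Sampling.** The analysis in [1] asks that each inspected set be estimated to within $\epsilon p^*/2$, and refers for this to Lemma 3 of Tang, Xiao and Shi [14]. The error scale in that lemma is an upper bound on the mean being estimated. Since $\xi(\mathcal S)$ can exceed $p^*$, the lemma does not apply directly. Our Lemma 3 needs no such accuracy. It applies Chernoff's exponential moment method [15] to the difference of two sample means, as is standard in ordinal optimization [16].

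## 6 Conclusion

The guarantee of ThriftLLM follows from the knapsack greedy order, a Riemann sum and Markov's inequality. Submodularity, the general analysis of modified greedy, and uniform accuracy of the estimates are all unnecessary. Removing them also improves the constant from $1-1/\sqrt e$ to $1/2$. Our proof uses nothing about aggregation beyond (R), and we do not claim that $1/2$ is the best constant for the particular rule of [1].

## A Appendix: Proofs

*Proof of Theorem 1.* With exact scores, $\xi(\mathcal S^*)=V$. Lemma 2 gives $\kappa\,\xi(\mathcal S^\circ)/M\le1$. Multiplying by $V$ gives the claim. $\square$

*Proof of Lemma 3.* Condition on the greedy phase. This fixes the three candidates and the value $V$. Let $\mathcal T$ be a candidate with $\xi(\mathcal T)=V$. It is feasible, so $V\le2M$ by Lemma 2. Call a candidate $\mathcal U$ *bad* if $\xi(\mathcal U)<V-\epsilon M$. At most two candidates are bad, so it suffices to show that each is selected with probability at most $\delta/(2L^2)$.

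Fix a bad candidate $\mathcal U$. Write the scores of $\mathcal T$ and $\mathcal U$ as $X/\theta$ and $Y/\theta$. Then $X$ and $Y$ are independent, and each is a sum of $\theta$ independent $[0,1]$-valued terms, with means $V$ and $\xi(\mathcal U)$ respectively. (For $\{l^*\}$, every term is the constant $p^*$.) The candidate $\mathcal U$ can be selected only if $Y\ge X$.

For $s>0$ and a random variable $Z\in[0,1]$, convexity gives $s^Z\le1+(s-1)Z$, and hence $\mathbb E[s^Z]\le e^{(s-1)\mathbb E[Z]}$. Put $\eta=\epsilon/4$. Apply this bound to the terms of $Y$ with $s=1+\eta$, and to the terms of $X$ with $s=1/(1+\eta)$. By Markov's inequality,
$$\Pr[Y\ge X]\le\mathbb E\big[(1+\eta)^{Y-X}\big]\le\exp\left(\theta\Big(\eta\,\xi(\mathcal U)-\frac{\eta V}{1+\eta}\Big)\right).$$
Since $1/(1+\eta)\ge1-\eta$,
$$\eta\,\xi(\mathcal U)-\frac{\eta V}{1+\eta}\le-\eta\big(V-\xi(\mathcal U)\big)+\eta^2V\le-\eta\epsilon M+2\eta^2M=-\frac{\epsilon^2M}{8}.$$
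Finally, $M\ge p^*$ and (1) give $\Pr[Y\ge X]\le e^{-\theta\epsilon^2p^*/8}\le\delta/(2L^2)$. $\square$

*Proof of Theorem 2.* By Lemma 3, with probability at least $1-\delta/L^2$ we have $\xi(\mathcal S^*)/M\ge V/M-\epsilon$. Lemma 2 gives $M\ge\kappa\,\xi(\mathcal S^\circ)$. On that event, therefore,
$$\xi(\mathcal S^*)\ge\frac{\xi(\mathcal S^*)}{M}\,\kappa\,\xi(\mathcal S^\circ)\ge\Big(\frac VM-\epsilon\Big)\kappa\,\xi(\mathcal S^\circ).\qquad\square$$

## B Additional Remarks

These remarks are not needed for the proofs above.

**Reusing an estimate.** An implementation might score $\mathcal S_1$ by the estimate already computed for it in the greedy phase. The bound $1-\delta$ still holds. That phase makes at most $L(L+1)/2\le L^2$ evaluations of sets $\mathcal S\cup\{l_i\}$, and each such set is determined before its own simulations are drawn. Apply the proof of Lemma 3 with each feasible one, and its estimate, in place of $\mathcal S_1$. A union bound finishes the argument, since $\mathcal S_1$ is among these sets.

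**Property (R) cannot be dropped.** Take $K=L=2$ and $p_1=p_2=0.1$, with a budget that covers both models. When the models agree, the rule of [1] gives their class belief $1/81$ and the other class belief $1/18$, so it contradicts them. When they disagree, it breaks the tie at random. Thus $V=\xi(\mathcal S^\circ)=0.81+0.09=0.9$, while $M=0.19$. The claimed lower bound $(V/M-\epsilon)(1-1/\sqrt e)\,\xi(\mathcal S^\circ)$ then exceeds $1$ for every $\epsilon\in(0,1)$.

**Interval estimates.** Section 4.4 of [1] states a separate extension to success probabilities known only through confidence intervals. We do not reprove it, because it fails as stated. Take $K=100$, two models each of cost $B$, and true probabilities $(0.5,0.05)$. Use the intervals $[0.49,0.51]$ and $[0.05,0.99]$, with their midpoints $(0.5,0.52)$ as estimates. Set $\epsilon$, $\delta$ and both interval failure probabilities to $0.01$.

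By Lemma 3, with probability above $0.99$ the runs on the lower endpoints, the midpoints and the upper endpoints select $\{l_1\}$, $\{l_2\}$ and $\{l_2\}$ respectively. The true ratio $\xi(\mathcal S^*)/\xi(\mathcal S^\circ)$ is then $0.1$. The lower bound that the extension asserts with probability at least $0.91$ is then $\frac{0.49}{0.99}(1-\epsilon)(1-1/\sqrt e)>0.19$.
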